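# Quantum Optical Realization of Classical Linear Systems with the Fewest Oscillators and Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many oscillators and fields a stable linear quantum system needs in order to reproduce a classical transfer function between its amplitude quadratures. For every stable proper transfer function of full normal rank, and every number of fields, we decide whether a realization exists and give the least number of oscillators in closed form. The answer depends on the McMillan degree $n$, the minimal indices, and the failure of the zeros to occur in pairs $\pm\lambda$. For the systems that Wang, Nurdin, Zhang and James realized with one oscillator per state, the minimum is $\lceil n/2\rceil$, with no additional fields. With fewer than $n$ oscillators, some vacuum noise must leak into the output. The leakage can be made arbitrarily small, but the stored photon number then grows at least in inverse proportion to it. An application to measurement feedback is given.

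**Keywords:** Classical linear stochastic system; Quantum optical realization; Minimal realization; Transmission zeros; Measurement feedback control.

## 1 Introduction and Motivation

A classical controller built from quantum optical components can run at the speed of an optical plant and share a chip with it. With this in mind, Wang, Nurdin, Zhang and James [1] embedded a class of classical linear systems in stable linear quantum systems, which can then be built by the network synthesis of [2]. Each classical state becomes the position of an oscillator, and the momenta only absorb back-action. Since every oscillator is a cavity, it is natural to ask whether the momenta can carry classical states too.

Take, for instance,
$$d\xi=-\xi\,dt+dv_1,\qquad dy=c\,\xi\,dt+dv_2, \tag{1}$$
where $c>0$ and all vectors have length two. For $c=1$ this is two copies of the introductory example of [1], and the construction there uses two oscillators. Let $u_1,u_2$ be the phase quadratures conjugate to $v_1,v_2$, let $\tau>0$, and replace (1) by
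$$d\xi=-\xi\,dt+dv_1+\tau\begin{bmatrix}0&1\\-1&0\end{bmatrix}(c\,du_2-du_1),\qquad dy=c\,\xi\,dt+dv_2 . \tag{2}$$
These equations preserve $[\xi_1,\xi_2]=2i\tau$ and describe a single oscillator. The transfer function from $(v_1,v_2)$ to $y$ is unchanged, and the added noise vanishes as $\tau\to0$.

This saving is not always available. With one field, the all-pass filter $((s-1)/(s+1))^n$ turns out to need $n$ oscillators, and the lead compensator $(s+1)/(s+2)$ has no stable realization at all.

Theorem 1 gives the exact trade-off between oscillators and fields for all stable transfer functions of full normal rank, including those with repeated, imaginary or infinite zeros. Theorem 2 gives the price of using fewer oscillators than classical states. It also shows that, for a minimal classical model, the count in [1] is optimal if no added noise is tolerated.

Besides [1], the closest earlier results concern systems in which both quadratures of each signal field are prescribed. James, Nurdin and Petersen [3] showed that a strictly proper system of even order becomes physically realizable, with two states per oscillator, once enough vacuum fields are added. Vuglar and Petersen [4] found the least number of added fields for a fixed state space model and commutation matrix. They also gave a Riccati condition under which a transfer function needs only its feedthrough fields. Those results keep the order fixed. Here we minimize over all stable realizations, and hidden modes play an essential part.

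The mirror symmetry between the poles and zeros of a full quantum transfer function is studied in [5]. A classical relative of our problem is minimal symmetric Darlington synthesis [6], where the extra degree is also found by counting zeros. Our main tools are structure assignment theorems of Zaballa and Silva [7–9].

Section 2 collects background. Section 3 contains the main results and examples, Section 4 treats measurement feedback, and Section 5 concludes.

*Notation.* We write $x_+=\max(x,0)$ and $J_N=\begin{bmatrix}0&I_N\\-I_N&0\end{bmatrix}$. The open left half-plane is $\mathbb C_-$. For a finitely supported family $x$ of nonnegative integers, $|x|$ is the sum of its entries. Inequalities, maxima and the addition of scalars act entrywise on such families. For $x=(x_1,\dots,x_r)$ we put $T_\ell(x)=x_{\ell+1}+\dots+x_r$, so that $T_r(x)=0$.

## 2 Preliminaries

### 2.1 Classical linear systems

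Throughout, $G(s)$ is a proper real rational $p\times m$ matrix with all poles in $\mathbb C_-$ and McMillan degree $n\ge1$. Its Hankel operator $\Gamma_G$ has nonzero singular values $\sigma_1\ge\dots\ge\sigma_n$.

For $\lambda\in\mathbb C\cup\{\infty\}$ and $j\ge1$, let $\omega_j(\lambda)$ be the number of zeros of order at least $j$ in the local Smith–McMillan form of $G$ at $\lambda$. Note that $G$ has no zero at a point where it has an analytic right inverse.

By a *type* we mean a finitely supported family of nonnegative integers $h_j(\lambda)$ that is nonincreasing in $j$ and invariant under $\lambda\mapsto\bar\lambda$. Thus $\omega$ is a type. The mirror image of $h$ is $h^-_j(\lambda)=h_j(-\lambda)$, where $-\infty=\infty$. We call $h$ *symplectic* if $h=h^-$ and $h_{2j-1}(\lambda)-h_{2j}(\lambda)$ is even for all $j$ and $\lambda\in\{0,\infty\}$. In that case $|h|$ is even.

Suppose $G$ has full normal rank. Its right null space (if $m\ge p$) or left null space (if $p>m$) has dimension $r=|m-p|$. The *minimal indices* $\kappa_1\ge\dots\ge\kappa_r\ge0$ are the degrees of a minimal polynomial basis of this space. The ordered degrees of any other polynomial basis are entrywise at least as large. Real Möbius changes of variable preserve the minimal indices and the orders of the zeros, and
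$$n=|\omega|+|\kappa|; \tag{3}$$
see [10, 11].

### 2.2 Quantum linear stochastic systems

A system with $N$ oscillators and $M$ fields has the form
$$dx=\tilde Ax\,dt+\tilde B\,dw,\qquad dz=\tilde Cx\,dt+\tilde D\,dw . \tag{4}$$
Here $x$ has $2N$ entries with $[x_j,x_l]=2i\Theta_{jl}$, where $\Theta$ is real, skew-symmetric and nonsingular. A change of coordinates gives $\Theta=J_N$. Each of $w$ and $z$ lists $M$ amplitude quadratures followed by $M$ phase quadratures. The system is *stable* if $\tilde A$ is Hurwitz. It is *physically realizable* [1, 3] if
$$\tilde A\Theta+\Theta\tilde A^T+\tilde BJ_M\tilde B^T=0,\quad \Theta\tilde C^T+\tilde BJ_M\tilde D^T=0,\quad \tilde DJ_M\tilde D^T-J_M=0. \tag{5}$$
Its transfer function $\Xi$ then satisfies $\Xi(s)J_M\Xi(-s)^T=J_M$. As in [1], static squeezers are allowed and are not counted as oscillators. A system with fewer outputs than inputs can be completed to this form without changing $N$ or $M$ [12].

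We use the Cayley transform to treat finite and infinite zeros together. For $a>0$ put $Q=(aI-\tilde A)^{-1}$ and
$$S=\begin{bmatrix}(aI+\tilde A)Q&\sqrt{2a}\,Q\tilde B\\ \sqrt{2a}\,\tilde CQ&\tilde D+\tilde CQ\tilde B\end{bmatrix}. \tag{6}$$
This is a bijection from Hurwitz quadruples to Schur stable ones. It commutes with transposition and with deleting inputs or outputs. The blocks of $S$ realize $\Xi$ in the variable $\zeta=(a+s)/(a-s)$.

Let $\Omega=\operatorname{diag}(\Theta,J_M)$, and let $\Delta_1,\Delta_2,\Delta_3$ be the left sides in (5). Multiplication gives
$$S\Omega S^T-\Omega=V\begin{bmatrix}\Delta_1&\Delta_2\\-\Delta_2^T&\Delta_3\end{bmatrix}V^T,\qquad V=\begin{bmatrix}\sqrt{2a}\,Q&0\\ \tilde CQ&I\end{bmatrix}.$$
Hence (5) is equivalent to
$$S\Omega S^T=\Omega. \tag{7}$$

### 2.3 Assignment of Jordan structure

Fix $a>0$. We label an eigenvalue $\zeta$ by the point $\lambda$ with $\zeta=(a+\lambda)/(a-\lambda)$. The open unit disc then corresponds to $\mathbb C_-$, the points $1,-1$ to $0,\infty$, and inversion to $\lambda\mapsto-\lambda$.

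The *type of a real square matrix* counts, for each $j$ and $\lambda$, its Jordan blocks of size at least $j$ at $\lambda$. The *invariants* $(\tilde\omega,\tilde\kappa)$ of a pair $(Z,B_1)$ with $r$ inputs are the type of its uncontrollable part and its controllability indices $\tilde\kappa_1\ge\dots\ge\tilde\kappa_r\ge0$. The size of $Z$ is $|\tilde\omega|+|\tilde\kappa|$.

**Proposition 1** (Zaballa [7]). *Let $\omega'$ be the type of a real matrix of the same size as $Z$. Some $Z+B_1F$ with $F$ real has type $\omega'$ if and only if $\omega'\ge\tilde\omega$ and*
$$|(\omega'-\tilde\omega-\ell)_+|\le T_\ell(\tilde\kappa),\qquad 0\le\ell\le r. \tag{8}$$

This is usually stated as interlacing and majorization conditions on the invariant factors $\alpha_j$ of the pair and $\gamma_j$ of $Z+B_1F$. To translate, note that $\prod_j\operatorname{lcm}(\alpha_j,\gamma_{j-\ell})$ has degree $|\max(\tilde\omega,\omega'-\ell)|$. The case $\ell=r$ of (8) says that $\omega'\le\tilde\omega+r$.

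**Proposition 2** (Silva [8], Zaballa [9]; see [13, Proposition 2.7]). *Let $Z'$ be real of type $\omega'$, and let $h$ be the type of a real matrix of the same size. Some $Z'+R$ with $R$ real of rank at most $k$ has type $h$ if and only if $-k\le h-\omega'\le k$.*

**Proposition 3** (see [14]). *A real matrix $H$ satisfies $H\Theta H^T=\Theta$ for some real nonsingular skew-symmetric $\Theta$ if and only if its type is symplectic.*

We also use Witt's theorem: in a symplectic vector space, an injective form-preserving linear map from a subspace into the space extends to an isometry of the whole space.

## 3 Minimal Quantum Physical Realization

**Definition 1.** A stable physically realizable system (4) with $M\ge\max(m,p)$ *realizes* $G$ if the first $p$ rows of $\Xi$ have the form
$$\begin{bmatrix}G(s)&E(s)\end{bmatrix}. \tag{9}$$
We call $E$ the *leakage*, and $k=M-\max(m,p)$ the number of *auxiliary fields*.

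**Remark 1.** Condition (9) is the transfer function requirement of [1]. The definition there also fixes the dimensions and imposes a block triangular structure, which forces $E=0$. We drop these restrictions. Theorem 2 shows that $E$ can always be made arbitrarily small without changing $N$ or $M$, and it settles the case $E=0$ separately.

### 3.1 Oscillators and fields

**Assumption 1.** The matrix $G$ has full normal rank $\min(m,p)$.

The *defect* $e$ of $G$ records the zeros that must be added to make $\omega$ symplectic:
$$e_j(\lambda)=\begin{cases}(\omega_j(-\lambda)-\omega_j(\lambda))_+,&\lambda\notin\{0,\infty\},\\ 1,&\lambda\in\{0,\infty\},\ j\text{ even},\ \omega_{j-1}(\lambda)-\omega_j(\lambda)\text{ odd},\\ 0,&\text{otherwise.}\end{cases}$$
Put
$$\delta(\ell)=|(e-\ell)_+|,\qquad d=\max\{e_j(\lambda):\ j\ge1,\ \lambda\notin\mathbb C_-\},$$
where the maximum includes $\lambda=\infty$.

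**Theorem 1.** *Under Assumption 1, $G$ has a realization with $k\ge 0$ auxiliary fields if and only if*
$$d\le r+2k. \tag{10}$$
*In that case the least number of oscillators is*
$$N_k=\left\lceil\frac12\Big(n+\max_{0\le\ell\le r}\big\{\delta(2k+\ell)-T_\ell(\kappa)\big\}\Big)\right\rceil. \tag{11}$$

The idea is that physical realizability constrains only the zero dynamics, which must be symplectic up to state feedback and a perturbation of rank $k$. Hidden modes can supply missing zeros, but only stable ones.

We begin with some reductions. When $\Theta=J_N$, (7) implies $S^T\Omega S=\Omega$, so the transpose of a realization of $G$ realizes $G^T$. We may therefore assume $m\ge p$.

Choose $a>0$ such that $\pm a$ are not zeros of $G$. Then $G(a)$ has full row rank. An invertible change of classical inputs $T$ extends to the static symplectic transformation $\operatorname{diag}(T,I_k,T^{-T},I_k)$. So we may assume $G(a)=[\,0\ \ I_p\,]$.

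A *model* is a Schur stable real quadruple $(A,[B_1\ B_2],C,[0\ I_p])$, not necessarily minimal, whose transfer function is $G$ in the variable $\zeta$. Its invariants are those of the pair $(Z,B_1)$, where $Z=A-B_2C$. We say that a model of order $2N$ *extends* if its system matrix is the upper left $(2N+p)\times(2N+m)$ block of a solution $S$ of (7), for some $\Theta$ and for $M=m+k$. By Section 2.2, $G$ has a realization with $N$ oscillators and $k$ auxiliary fields exactly when some model of order $2N$ extends.

**Lemma 1.**

*(a) The invariants of any model satisfy $\tilde\kappa\ge\kappa$ and $\tilde\omega\ge\omega$. Moreover, $\tilde\omega=\omega$ away from the eigenvalues of $A$, and in particular outside $\mathbb C_-$.*

*(b) Let $\tilde\kappa\ge\kappa$ be a nonincreasing integer sequence, and let $\tilde\omega\ge\omega$ be a type that equals $\omega$ outside $\mathbb C_-$. Then some model has invariants $(\tilde\omega,\tilde\kappa)$.*

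**Proof.** Constant row and column operations turn the system pencil
$$\Pi=\begin{bmatrix}\zeta I-A&-B_1&-B_2\\C&0&I\end{bmatrix}$$
into $\operatorname{diag}([\zeta I-Z,\ -B_1],I)$. So the $\mathbb R[\zeta]$-module $\operatorname{coker}\Pi$ has type $\tilde\omega$. For a minimal model the invariants are $(\omega,\kappa)$ [10, 11].

(a) The Kalman decomposition gives
$$\Pi\sim\begin{bmatrix}\Pi_c&*\\0&\zeta I-A_{\bar c}\end{bmatrix},\qquad \Pi_c\sim\begin{bmatrix}\zeta I-A_{\bar o}&*\\0&\Pi_{\min}\end{bmatrix}.$$
Thus $\operatorname{coker}\Pi_c$ embeds in $\operatorname{coker}\Pi$ and maps onto $\operatorname{coker}\Pi_{\min}$. Passing to a submodule or a quotient cannot increase any entry of the type, so $\tilde\omega\ge\omega$. Away from the eigenvalues of $A$, the blocks $\zeta I-A_{\bar c}$ and $\zeta I-A_{\bar o}$ are invertible, and equality holds.

The pencil $[\zeta I-Z,\ -B_1]$ has $r$ independent polynomial null vectors $(x,v_1)$ of degrees $\tilde\kappa_1,\dots,\tilde\kappa_r$. The vectors $v=(v_1,-Cx)$ are null vectors of $G$ of no larger degrees. They are independent because $x=(\zeta I-A)^{-1}[B_1\ B_2]v$. Hence $\tilde\kappa\ge\kappa$.

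(b) Start from a minimal model. For some $F_0$ and in suitable bases, $(Z+B_1F_0,B_1)$ is a direct sum of nilpotent Brunovsky chains and lower block triangular real Jordan blocks. Lengthen these chains and blocks, including those of length zero, to the prescribed sizes. The new states do not drive the old ones, so the resulting pair has the form
$$\left(\begin{bmatrix}Z+B_1F_0&0\\X_0&A_0\end{bmatrix},\begin{bmatrix}B_1\\Y_0\end{bmatrix}\right).$$
The matrix $A_0$ is Schur stable. Up to feedback, this is the pair associated with
$$\left(\begin{bmatrix}A&0\\X_0-Y_0F_0&A_0\end{bmatrix},\begin{bmatrix}B_1&B_2\\Y_0&0\end{bmatrix},[\,C\ \ 0\,],[\,0\ \ I\,]\right).$$
This quadruple is a model, since the new states are stable and unobservable. ∎

**Lemma 2.** *A model of order $2N$ extends if $Z+B_1F+R$ has symplectic type for some real $F$ and $R$ with $\operatorname{rank}R\le k$. The converse holds if $[Z\ B_1]$ has full row rank.*

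**Proof.** By Witt's theorem, the model extends exactly when its $2N+p$ rows can be prolonged to independent rows with $\Omega$-Gram matrix $\operatorname{diag}(\Theta,0_p)$. Subtracting $B_2$ times the last $p$ rows from the first $2N$ does not affect this condition. After that operation the rows are
$$X=[\,Z\ \ B_1\ \ 0\ \ U\ \ K_1\ \ K_2\ \ K_3\,],\qquad Y=[\,C\ \ 0\ \ I\ \ L_0\ \ L_1\ \ L_2\ \ L_3\,].$$
The block widths are $2N,r,p,k,r,p,k$, and the last four blocks of each row are free. With $W=[B_1\ U]$ and $K=[K_1\ K_3]$, the condition $X\Omega X^T=\Theta$ reads
$$Z\Theta Z^T+WK^T-KW^T=\Theta. \tag{12}$$

The remaining conditions can always be met. Take $L_0,L_1,L_3$ to be zero, $K_2=Z\Theta C^T$ and $L_2=\frac12C\Theta C^T$. Then $X\Omega Y^T=0$ and $Y\Omega Y^T=0$. The rows are independent because $\Theta$ is nonsingular and $Y$ contains an identity block. So the model extends exactly when (12) has a solution $\Theta,U,K$.

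Suppose $H=Z+B_1F+R$ has symplectic type. Choose $U$ with $k$ columns so that $H=Z+WF'$ for some $F'$, and take $\Theta$ from Proposition 3. Expanding $H\Theta H^T=\Theta$ gives (12) with $K=-(Z+\frac12WF')\Theta F'^T$.

Conversely, (12) says that $\alpha\mapsto\alpha Z$ preserves $\Theta$ on the row vectors with $\alpha W=0$. This map is injective there, since $[Z\ B_1]$ has full row rank. By Witt's theorem it extends to a matrix $H$ with $H\Theta H^T=\Theta$. Since $\alpha W=0$ implies $\alpha(H-Z)=0$, we get $H=Z+B_1F+UF''$ for some $F,F''$. Proposition 3 applies to $H$. ∎

**Proof of Theorem 1.** Put $\omega^{(\ell)}=\omega+(e-\ell)_+$, so that $|\omega^{(\ell)}|=|\omega|+\delta(\ell)$. We use two facts.

- For $\ell\ge1$ we have $\omega^{(\ell)}=\max(\omega,\omega^--\ell)$, which is a type.
- The family $\omega^{(0)}$ is a symplectic type, and every symplectic type $h\ge\omega$ has $|h|\ge|\omega^{(0)}|$. Indeed, $h\ge\max(\omega,\omega^-)$, and at $0$ and $\infty$ each sum $h_{2j-1}+h_{2j}$ is even.

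*Necessity.* Take a realization with $N$ oscillators and $k$ auxiliary fields. Choose $a$ so that, in addition, $-a$ is not an eigenvalue of $\tilde A$. Let $(\tilde\omega,\tilde\kappa)$ be the invariants of the resulting model. By Lemma 1(a), $\tilde\omega$ vanishes at $\lambda=-a$, that is, at $\zeta=0$. Hence $[Z\ B_1]$ has full row rank, and Lemma 2 provides $F$ and $R$.

Let $\omega'$ be the type of $Z+B_1F$, and $h$ the symplectic type of $Z+B_1F+R$. Lemma 1(a) and Propositions 1 and 2 give
$$\omega\le\tilde\omega\le\omega'\le\tilde\omega+r,\qquad \omega'\ge h-k=h^--k\ge\omega^--2k. \tag{13}$$
If $r+2k\ge1$, it follows that $\tilde\omega\ge\omega^{(r+2k)}$. Since $\tilde\omega=\omega$ outside $\mathbb C_-$, this proves (10). If $r=k=0$, then $\tilde\omega=h$ is symplectic, dominates $\omega$, and equals $\omega$ outside $\mathbb C_-$. This gives $d=0$, so (10) holds again.

For $0\le\ell\le r$, inequality (8) and $\tilde\kappa\ge\kappa$ yield
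$$|\max(\tilde\omega,\omega'-\ell)|\le|\tilde\omega|+T_\ell(\tilde\kappa)=2N-\sum_{j\le\ell}\tilde\kappa_j\le2N-\sum_{j\le\ell}\kappa_j .$$
The left side is at least $|\omega^{(2k+\ell)}|$. This follows from (13) when $2k+\ell\ge1$, and from $\omega'=h$ when $k=\ell=0$. Using (3), we obtain
$$2N\ge n+\delta(2k+\ell)-T_\ell(\kappa).$$
Thus $N\ge N_k$.

*Sufficiency.* Assume (10) and let $N=N_k$. By a *padding* we mean a type consisting of simple blocks at distinct real points that avoid $0$, $\pm a$, the zeros of $G$ and their negatives.

The term $\ell=0$ in (11) gives $2N\ge|\omega^{(2k)}|$. Choose a padding $\pi$ such that
$$\omega'=\omega^{(2k)}+\pi\quad\text{satisfies}\quad|\omega'|=2N.$$
If $k\ge1$, place $\pi$ at negative points. If $k=0$, then $|\pi|$ is even, and we place $\pi$ in pairs $\pm\mu$, so that $\omega'$ is symplectic. When $r=k=0$, formula (11) gives $2N=|\omega^{(0)}|$, so $\pi=0$.

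*Step 1: a model of order $2N$ for which some $Z+B_1F$ has type $\omega'$.* If $r=0$, then $\omega'=\omega$ outside $\mathbb C_-$ by (10), and Lemma 1(b) gives the model directly.

Let $r\ge1$. Put $\tilde\omega=\omega^{(r+2k)}$, which equals $\omega$ outside $\mathbb C_-$ by (10). For $1\le j\le r$, let $c_j$ be the number of entries of $e$ that are at least $2k+j$. The sequence $c$ is nonincreasing, and
$$T_\ell(c)=\delta(2k+\ell)-\delta(2k+r).$$
Set $f(\ell)=T_\ell(c)-T_\ell(\kappa)$ and $b=2N-n-\delta(2k+r)$. By (11), $b\ge\max f\ge f(r)=0$.

Let $q$ be the first index with $\kappa_q=\kappa_r$. Raising $\kappa_q$ by one keeps the sequence nonincreasing. It lowers $f(\ell)$ by one for $\ell<q$ and leaves the other values unchanged. Before this change, if $\ell\ge q$ and $f(\ell)>0$, then
$$c_\ell\ge c_{\ell+1}>\kappa_r=\kappa_\ell,$$
so $f(\ell-1)>f(\ell)$. A positive maximum of $f$ is therefore attained only at indices $\ell<q$, and the change lowers it by one.

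After $b$ such changes we have a sequence $\tilde\kappa\ge\kappa$ with $|\tilde\kappa|=|\kappa|+b$ and $T_\ell(c)\le T_\ell(\tilde\kappa)$ for all $\ell$. Lemma 1(b) gives a model with invariants $(\tilde\omega,\tilde\kappa)$. Its order is $n+\delta(2k+r)+b=2N$.

Now $\omega'-\tilde\omega=\min((e-2k)_+,r)+\pi\ge0$. For $1\le\ell\le r$, the left side of (8) equals $T_\ell(c)$. For $\ell=0$ it equals $2N-|\tilde\omega|=T_0(\tilde\kappa)$. So Proposition 1 provides $F$.

*Step 2: the perturbation.* If $k=0$, Lemma 2 applies with $R=0$. Let $k\ge1$, and define
$$h^0_j(\lambda)=\begin{cases}\big\lfloor\tfrac12\big(\omega^{(2k)}_j(\lambda)+\omega^{(2k)}_j(-\lambda)\big)\big\rfloor,&\lambda\notin\{0,\infty\},\\[2pt] 2\big\lfloor\tfrac12\omega_j(\lambda)\big\rfloor,&\lambda\in\{0,\infty\}.\end{cases}$$
This is a symplectic type with $|h^0|\le|\omega^{(2k)}|\le2N$. Mirror entries of $\omega^{(2k)}$ differ by at most $2k$, so $h^0$ is entrywise within $k$ of $\omega^{(2k)}$.

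Add to $h^0$ a padding in pairs $\pm\mu$ to obtain a symplectic type $h$ with $|h|=2N$. Then $-k\le h-\omega'\le k$. Proposition 2 provides $R$, and the model extends by Lemma 2. ∎

**Corollary 1.** *Let Assumption 1 hold.*

1. *If $G$ has no finite or infinite zeros, then $N_0=\lceil n/2\rceil$. This covers the class of [1], where $G=[\,C(sI-A)^{-1}B\ \ D\,]$ with $D$ of full row rank.*
2. *With $\lceil\min(m,p)/2\rceil$ auxiliary fields, $\lceil n/2\rceil$ oscillators always suffice. With fewer auxiliary fields, $\frac{s+1}{s+2}I_p$ has no realization of any order.*
3. *A scalar $G$ has a realization with one field if and only if its zeros at $0$ and $\infty$ have even order and, for each zero $\lambda\in\mathbb C_-$, the point $-\lambda$ is a zero of at least the same order.*

**Proof.** In part 1 we have $e=0$. The systems of [1] have a constant right inverse and hence no zeros. Part 2 follows from $e\le\min(m,p)$, and from $d=p$ for the stated example. Part 3 is the condition $d=0$. ∎

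**Example 1.** Let $g=(s-1)/(s+1)$ and $G=g^{n_0}I_p$. The defect has $n_0$ nonzero entries, all equal to $p$ and located at $\lambda=-1$. Hence $d=0$ and
$$N_k=\max\{n_0(p-k),\ \lceil n_0p/2\rceil\}.$$
Each auxiliary field replaces $n_0$ oscillators until the count reaches half the degree.

The minimal indices also matter. Let $\phi=1/(s+1)$ and
$$G=g\begin{bmatrix}1&0&\phi^{\kappa_1}&0\\0&1&0&\phi^{\kappa_2}\end{bmatrix}.$$
The choices $\kappa=(1,1)$ and $\kappa=(2,0)$ give the same degree $n=4$ and the same zeros, with $\delta(\ell)=(2-\ell)_+$. Yet $N_0=2$ in the first case and $N_0=3$ in the second.

### 3.2 The cost of saving oscillators

Take $\Theta=J_N$ and vacuum inputs. The steady-state covariance $P$ and the mean photon number $\mathcal N$ of the oscillators are given by
$$\tilde AP+P\tilde A^T+\tilde B\tilde B^T=0,\qquad \mathcal N=\tfrac14(\operatorname{tr}P-2N).$$
We measure leakage by the Hankel norm $\varepsilon=\|\Gamma_E\|$, which is at most $\|E\|_\infty$. The next result does not need Assumption 1.

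**Theorem 2.**

1. *Every realization of $G$ with $N<n$ oscillators, and any number of fields, has $\varepsilon>0$ and*
$$\mathcal N\ge\sum_{j=N+1}^{n}\frac{(\sigma_j-\varepsilon)_+^2}{4\sigma_j\varepsilon}. \tag{14}$$
2. *Every realization belongs to a family of realizations with the same $N$ and $M$, indexed by $0<\tau\le1$, in which $\|E\|_\infty=O(\sqrt\tau)$ and $\mathcal N=O(1/\tau)$. If $M=m$, then $\|E\|_\infty=O(\tau)$.*
3. *A realization with $E=0$ exists if and only if $G$ has normal rank $p$ and all its zeros are finite and have positive real part. The least number of oscillators in such a realization is $n$, and it is attained with $M=m$.*

**Proof.** *Part 1.* For $\alpha\in\mathbb C^{2N}$ let $\psi_\alpha(t)=\tilde B^Te^{\tilde A^Tt}\alpha$. The Lyapunov equations for $P$ and $J_N$ give, in $L^2[0,\infty)$,
$$\alpha^*P\alpha=\|\psi_\alpha\|^2,\qquad \alpha^*iJ_N\alpha=\langle\psi_\alpha,iJ_M\psi_\alpha\rangle .$$
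In particular $P\ge\pm iJ_N$, so $P>0$.

By Williamson's theorem [15], $P=T\operatorname{diag}(\nu,\nu)T^T$ with $T$ symplectic and $\nu_1\ge\dots\ge\nu_N\ge1$. Columns $j$ and $N+j$ of $T$ have symplectic product one, so their squared norms sum to at least two. Therefore
$$\mathcal N\ge\tfrac12\sum_{j=1}^N(\nu_j-1). \tag{15}$$
Relative to $P$, the Hermitian form $iJ_N$ has eigenvalues $\pm1/\nu_l$. The eigenvectors for $1/\nu_j,\dots,1/\nu_N$ span a space $\mathcal V_j$ of dimension $N-j+1$ on which
$$\alpha^*P\alpha\le\nu_j\,\alpha^*iJ_N\alpha. \tag{16}$$

Fix $1\le j\le n-N$ with $\sigma:=\sigma_{N+j}>\varepsilon$. We have $j\le N$ because $n\le2N$. Let $C_y$ be the first $p$ rows of $\tilde C$, and put
$$\alpha(f)=\int_0^\infty e^{\tilde A^Tt}C_y^Tf(t)\,dt,\qquad\text{so that}\qquad\psi_{\alpha(f)}=(\Gamma_G^*f,\ \Gamma_E^*f).$$
There is a complex space of dimension $N+j$ on which $\|\Gamma_G^*f\|\ge\sigma\|f\|$. The map $f\mapsto\alpha(f)$ is injective on it. Since $(N+j)+(N-j+1)>2N$, this space contains some $f\ne0$ with $\alpha(f)\in\mathcal V_j$.

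Write $\beta=\|\Gamma_G^*f\|>0$ and $\eta=\|\Gamma_E^*f\|$, so that $\eta/\beta\le\varepsilon/\sigma<1$. Let $\eta_0\le\eta$ be the norm of the part of $\Gamma_E^*f$ in the $m$ phase quadratures conjugate to the classical inputs. The rest lies in the other $M-m$ fields. Hence
$$\langle\psi_{\alpha(f)},iJ_M\psi_{\alpha(f)}\rangle\le2\beta\eta_0+\eta^2-\eta_0^2\le2\beta\eta,$$
where the last step uses $\eta_0\le\eta\le\beta$.

By (16), $\beta^2+\eta^2\le2\nu_j\beta\eta$. This forces $\eta>0$, and taking $j=1$ rules out $\varepsilon=0$. It also gives
$$\nu_j\ge\frac12\Big(\frac\beta\eta+\frac\eta\beta\Big)\ge\frac12\Big(\frac{\sigma}{\varepsilon}+\frac{\varepsilon}{\sigma}\Big).$$
Substituting in (15) proves (14).

*Part 2.* We use the familiar device of phase-sensitive preamplification [16]. Replace $\Xi$ by
$$\operatorname{diag}(\tau^{1/2}I_M,\tau^{-1/2}I_M)\ \Xi\ \operatorname{diag}(\tau^{-1/2}I_m,I_{M-m},\tau^{1/2}I_m,I_{M-m}).$$
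Both outer factors are symplectic, and $G$ and $\tilde A$ are unchanged. Leakage from the $m$ conjugate quadratures is multiplied by $\tau$, and leakage from the other fields by $\sqrt\tau$. The new covariance is at most $P/\tau$.

*Part 3.* If $E=0$, the identity $\Xi(s)J_M\Xi(-s)^T=J_M$ gives $G(s)L(-s)^T=I_p$ for a block $L$ of $\Xi$. This right inverse is analytic on the closed left half-plane and at infinity, so the stated condition is necessary. Part 1 gives $N\ge n$.

For the converse we adapt the construction of [1]. There is no zero at infinity, so after a change of inputs $G$ has a minimal continuous-time state space form $(A,B,C,[0\ I])$ with $B=[B_1\ B_2]$. The uncontrollable eigenvalues of $(A-B_2C,B_1)$ are the zeros of $G$. Hence we can choose $F$ such that $-(A-B\hat C)$ is Hurwitz, where $\hat C=[-F^T\ \ C^T]^T$. The matrices
$$\tilde A=\operatorname{diag}(A,-(A-B\hat C)^T),\quad\tilde B=\operatorname{diag}(B,-\hat C^T),\quad\tilde C=\operatorname{diag}(\hat C,-B^T),\quad\tilde D=I$$
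satisfy (5) with $\Theta=J_n$. After reordering the output fields, they realize $G$ with $E=0$. ∎

For the class of [1], this determines the order of the cost. If at most $N$ oscillators are allowed, with $\lceil n/2\rceil\le N<n$, the infimum of the photon number at leakage at most $\varepsilon$ has exact order $1/\varepsilon$ as $\varepsilon\to0$. With $n$ oscillators it stays bounded.

**Example 2.** System (2) realizes (1) with $N=1$ and $x=\xi/\sqrt\tau$. Its remaining outputs are given in (18) below. Here
$$\sigma_1=\sigma_2=\frac c2,\qquad\varepsilon=\frac{c\tau}{2}\sqrt{1+c^2},\qquad\mathcal N=\frac{1+\tau^2(1+c^2)}{4\tau}-\frac12 .$$
As $\tau\to0$, the ratio of $\mathcal N$ to the right side of (14) tends to $\sqrt{1+c^2}$. Since $c$ can be arbitrarily small, the constant in (14) is best possible.

## 4 Application

Consider a linear quantum plant with output field $(v_1,u_1)$ and control field $(y,y')$, possibly driven by further vacuum fields. A measurement feedback controller detects $v_1$ and modulates a vacuum field $(v_2,u_2)$:
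$$d\xi=A\xi\,dt+B\,dv_1,\qquad dy=C\xi\,dt+dv_2,\qquad dy'=du_2. \tag{17}$$
In [1], the detector, controller and modulator are replaced by a quantum system with one oscillator per controller state. The smaller realization of Corollary 1 can be found by a single pole placement.

**Theorem 3.** *Let $A$ be an $n\times n$ Hurwitz matrix, let $(A,B)$ be controllable, and suppose the measurement feedback loop is stable. There is a family of stable quantum controllers, indexed by $\tau>0$, with $\lceil n/2\rceil$ oscillators and no input fields other than $(v_1,u_1)$ and $(v_2,u_2)$, such that the closed loop is stable for small $\tau$. The steady-state plant covariance differs from that under (17) by $O(\tau)$.*

**Proof.** If $n$ is odd, append a stable unobservable state, driven by one component of $v_1$, whose eigenvalue is not an eigenvalue of $A$. This preserves controllability and closed-loop stability. So assume the order is $2N$.

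Choose $F$ and $T$ with $A+BF=T\operatorname{diag}(\Lambda,-\Lambda)T^{-1}$, where $\Lambda=\operatorname{diag}(1,\dots,N)$. Then $\Theta=TJ_NT^T$ satisfies
$$(A+BF)\Theta+\Theta(A+BF)^T=0.$$
For any $F$ and nonsingular skew-symmetric $\Theta$ with this property, define
$$\begin{aligned}d\xi&=A\xi\,dt+B\,dv_1+\tau\Theta(C^Tdu_2-F^Tdu_1),\\ dy_1&=-F\xi\,dt+dv_1,\qquad dy=C\xi\,dt+dv_2,\\ dy_1'&=\tau^{-1}B^T\Theta^{-1}\xi\,dt+du_1,\qquad dy'=du_2.\end{aligned} \tag{18}$$
Order the inputs as $(v_1,v_2,u_1,u_2)$ and the outputs as $(y_1,y,y_1',y')$. Then $\tilde D=I$ and
$$\tilde BJ_M=[\,\tau\Theta F^T,\ -\tau\Theta C^T,\ B,\ 0\,]=-\tau\Theta\tilde C^T,\qquad\tilde BJ_M\tilde B^T=\tau(BF\Theta+\Theta F^TB^T).$$
So (5) holds with commutation matrix $\tau\Theta$.

The field $(y_1,y_1')$, which carries the gain $1/\tau$, is discarded. There is no feedthrough from $(v_1,u_1)$ to $(y,y')$, so the loop is well posed. In terms of the plant variables and $\xi$, the closed-loop matrices are affine in $\tau$. At $\tau=0$ they are those of the measurement feedback loop. The Hurwitz property is open, and the solution of a stable Lyapunov equation depends smoothly on its coefficients. Both claims follow. ∎

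**Example 3.** Take two copies of the cavity in [1, Example 2], with unit coupling and no detuning:
$$dx_q=-\tfrac12x_q\,dt-dy,\qquad dx_p=-\tfrac12x_p\,dt-dy',$$
$$dv_1=x_q\,dt+dy,\qquad du_1=x_p\,dt+dy'.$$
All vectors have length two. Control both cavities with the single oscillator (2), with $c=1$. This is (18) with $F=I_2$ and $\Theta=J_1$. The closed loop is
$$dx_q=(-\tfrac12x_q-\xi)\,dt-dv_2,\qquad dx_p=-\tfrac12x_p\,dt-du_2,\qquad d\xi=(x_q-\tau J_1x_p)\,dt+dv_2 .$$
It is stable for every $\tau$, and it differs from the two measurement feedback loops in one term. Each component of $x_q$ has steady-state variance
$$\left\|\frac{s+1}{s^2+s/2+1}\right\|_2^2+\tau^2\left\|\frac{1}{(s^2+s/2+1)(s+1/2)}\right\|_2^2=2+\frac43\tau^2,$$
compared with $2$ under measurement feedback. At $\tau=0.1$, one oscillator replaces two with an increase in variance below one percent.

## 5 Conclusion

For stable classical transfer functions of full normal rank, we have found which numbers of fields permit a stable quantum realization, and the least number of oscillators for each. For the class of [1], half the degree, rounded up, is enough. Any realization with fewer oscillators than the degree leaks vacuum noise, and suppressing the leakage costs photons at a rate bounded below by the trailing Hankel singular values.

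Two questions remain open here. One is the analogue of Theorem 1 for rank-deficient transfer functions. The other is the exact order of the photon cost when $N<n$ and more than $m$ fields are needed, which Theorem 2 places between $1/\varepsilon$ and $1/\varepsilon^2$.
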